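# The size of pruned trees and reduced models in the optimal control of semilinear heat equations with analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming on a tree becomes practical for partial differential equations only after pruning and model reduction. We determine how much these two devices can achieve for semilinear heat equations on the $d$-dimensional torus. We assume a polynomial nonlinearity of degree at least two, analytic data, bounded solutions, and one bounded scalar control whose profile is not constant along any direction. With $N$ time steps and a spatial grid refined at least like a power of $N$, the geometrically pruned tree has $\exp((\log N)^{d+1+o(1)})$ nodes. Approximating all reachable states within $\varepsilon$ takes $(\log 1/\varepsilon)^{d+o(1)}$ reduced coordinates. This holds for tensor product spaces, for arbitrary linear spaces and for continuous nonlinear encoders alike, so the multilinear format attains the optimal exponent. The lower bounds come from a quantitative accessibility estimate that is independent of the state dimension, and monotone controls already attain them. The bounds for reduced models extend to the two-dimensional Navier–Stokes equations with four controlled modes.

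## 1 Introduction

Dynamic programming produces globally optimal controls in feedback form, but its classical implementation needs a grid in the state space. No such grid can be built when the state is a discretized partial differential equation (PDE). The Tree Structure Algorithm (TSA) of Alla, Falcone and Saluzzi [3] works instead with the states generated by the discrete controls. With $M$ controls and $N$ time steps there are $M^N$ final states, so nodes at distance $O(\Delta t^2)$ are merged. This *geometric pruning* preserves first order convergence [20]. The cost of each node can be lowered by Proper Orthogonal Decomposition (POD) [4].

Kirsten and Saluzzi [13] replace the POD space by a tensor product of spaces of univariate functions (HO-POD). They also count the nodes in two special situations: $O(N^2)$ for the bilinear system $\dot y=Ay+uy$ with two control values, and $\binom{M+N}{N}$ for monotone controls. They point out that geometric pruning may fail for nonlinear dynamics. This leaves two questions. How large is the pruned tree of a nonlinear PDE? How much is lost by requiring the reduced space to be a tensor product?

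We answer both for
$$\partial_t y=\sigma\Delta y+f(y)+u(t)\,b(x),\qquad x\in\mathbb T^d .$$
Here $f$ is a polynomial of degree at least two, $b$ and the initial state are analytic, $b$ is not constant along any direction, the scalar control is bounded, and the solutions stay bounded. The Allen–Cahn benchmark of [13] belongs to this class. Writing $L=\log(1/\varepsilon)$, we prove the following.

- The $\varepsilon$-entropy of the reachable set lies between $cL^{d+1}/(\log L)^d$ and $CL^{d+1}$ (Theorem 3.6).
- A tensor product space of dimension $CL^d$ approximates all reachable states within $\varepsilon$. Any reduction with a continuous encoder needs at least $c(L/\log L)^d$ coordinates (Theorem 4.1).
- If the number of grid points is at least a power of $N$, the pruned tree has $\exp((\log N)^{d+1+o(1)})$ nodes for every $M\ge2$ (Theorem 5.1). The same holds for monotone controls when $M$ grows like a power of $N$ (Theorem 5.2).

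In this class, pruning always removes the exponential growth and never achieves polynomial growth. A single scalar input generates a set with the same entropy exponent as a whole ball of analytic functions of $d$ variables. The results are asymptotic for fixed $d$ and fixed data, and we do not close the gap of $(\log L)^d$.

Polynomial complexity bounds for pruned or adaptive dynamic programming are known when the state dimension is fixed [2, 7]. For PDEs, upper bounds on the entropy of reachable sets have been used to disprove exact controllability [21], and upper bounds on their Kolmogorov widths are given in [22]. The generation of new modes by Lie brackets is the basis of the work of Agrachev and Sarychev [1] and Hairer and Mattingly [11]; see [10, 17] for reaction–diffusion equations. The controllability results in this line use controls of unrestricted size and do not measure the set reached with bounded controls.

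Our proof has two new ingredients. The first is a quantitative form of the accessibility theorem [15], in which brackets of length $\nu$ cost only a factor $A^{-C\nu}$, where $A$ bounds the vector field, $\nu$ and the number of directions. The second is that a single profile $b$ generates $K^d$ quantitatively independent directions with brackets of length $O(K)$.

Section 2 sets up the problem and the tree. Section 3 estimates the entropy of the reachable set. Sections 4 and 5 deduce the results on reduced models and on pruning, and Section 6 treats two examples. The accessibility estimate is proved in Appendix A.

## 2 The optimal control problem

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\|\cdot\|$ be the $L^2$ norm for the normalized measure. Fix $\sigma,T>0$ and $U=[u_-,u_+]$ with $u_-<u_+$. The dynamics is
$$\partial_t y=F(y)+u(t)b,\qquad F(y)=\sigma\Delta y+f(y),\qquad y(0)=y_0,\tag{2.1}$$
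where $u$ belongs to the set $\mathcal U$ of measurable maps $[0,T]\to U$. We assume:

- **(H1)** $f$ is a real polynomial of degree $p\ge2$.
- **(H2)** $b$ and $y_0$ are real analytic, and $\xi\cdot\nabla b\not\equiv0$ for every $\xi\in\mathbb R^d\setminus\{0\}$.
- **(H3)** The solutions $y(t;u)$ exist on $[0,T]$ and are bounded in $L^\infty$, uniformly in $u\in\mathcal U$.

By comparison, (H3) holds for every $T$ if $p$ is odd and the leading coefficient of $f$ is negative. It holds for every $f$ if $T$ is small. The letters $c,C$ denote positive constants that depend only on $d$ and these data.

The goal is to minimize a cost $\int_0^T\ell(y,u)\,dt+\ell_T(y(T))$. The geometrically pruned tree does not depend on this cost. Its size is governed by the sets
$$\mathcal R=\{y(t;u):t\in[0,T],\ u\in\mathcal U\},\qquad \mathcal R^\uparrow=\{y(T;u):u\in\mathcal U\text{ nondecreasing}\}\subset\mathcal R .$$
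The entropy $H_\varepsilon(\mathcal S)$ is the logarithm of the least number of $L^2$ balls of radius $\varepsilon$ that cover $\mathcal S$.

### 2.1 Dynamic programming on a tree structure

Let $\Delta t=T/N$, $t_j=j\Delta t$ and $h=2\pi/n$. Let $\Delta_h$ be the centred difference Laplacian on the uniform grid with $n^d$ points, and let $\|\cdot\|_h$ be the normalized Euclidean norm on this grid. As in [13], we use the semi-implicit scheme
$$y^{j+1}=S_{u^j}(y^j),\qquad S_u(y)=(I-\sigma\Delta t\,\Delta_h)^{-1}\big(y+\Delta t f(y)+\Delta t\,ub\big),\qquad y^0=y_0 .\tag{2.2}$$
Let $U_M\subset U$ consist of $M\ge2$ equispaced values, including $u_-$ and $u_+$.

The pruned tree $\mathcal T$ has levels $\mathcal T^0=\{y_0\},\mathcal T^1,\dots,\mathcal T^N$. The level $\mathcal T^{j+1}$ is any maximal subset of
$$\{S_u(\zeta):\zeta\in\mathcal T^j,\ u\in U_M\}$$
whose mutual distances in $\|\cdot\|_h$ exceed $\Delta t^2$. Each discarded child is merged with a retained node within distance $\Delta t^2$. The value function is computed backwards on the resulting graph, which has $|\mathcal T|=\sum_j|\mathcal T^j|$ nodes.

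Since $\Delta_h$ is a combination of translations, (2.2) also acts on functions on $\mathbb T^d$. We therefore regard each node as a function on the torus whose restriction to the grid is the computed array.

### 2.2 Analyticity and consistency

Let $\mathcal A_\rho$ be the Banach algebra of periodic functions that are holomorphic for $|\operatorname{Im}z|_\infty<\rho$ and continuous up to the boundary, with the supremum norm $\|\cdot\|_\rho$. Let $X_\Lambda$ be the space of real trigonometric polynomials of degree at most $\Lambda$ in each variable, and $\Pi_\Lambda$ the orthogonal projection onto it. The bound $|\hat y_k|\le e^{-\rho|k|_\infty}\|y\|_\rho$ gives, for every $q$,
$$\|y-\Pi_\Lambda y\|_{C^q}\le C_{q,\rho}\,e^{-\rho\Lambda/2}\|y\|_\rho .\tag{2.3}$$

The next result is standard in nature. Its proof uses complex translations, a form of the parameter trick in [5].

**Proposition 2.1.** *Assume (H1)–(H3). There is $\rho>0$ such that $\mathcal R$ is bounded in $\mathcal A_\rho$. If $N$ and $n$ are large enough, every solution of (2.2) with $u^j\in U$ satisfies $\|y^j\|_\rho\le C$. Moreover, for every $u\in\mathcal U$,*
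$$\max_j\|y^j-y(t_j;u)\|_\infty\le C\big(\Delta t+h^2+\max_j|r_j|\big),\qquad r_j=\int_0^{t_j}u\,dt-\Delta t\sum_{i<j}u^i .\tag{2.4}$$

*Proof.* The heat semigroup and the resolvent in (2.2) are convolutions with probability measures. For small $\rho$, equation (2.1) has a local mild solution in $\mathcal A_\rho$, which extends the real solution. Put
$$e(t)=\sup_{x,\ |\eta|_\infty\le\rho}|y(t,x+i\eta)-y(t,x)| .$$
As long as $e\le1$, Duhamel's formula and (H3) give $e(t)\le C\rho+C\int_0^te$, with $C$ independent of $\rho$ and $u$. For small $\rho$, Gronwall's lemma yields $e\le1/2$. Hence the solution stays bounded in $\mathcal A_\rho$ on $[0,T]$.

In particular, $y$ is bounded in $C^4$ and is Lipschitz in time with values in $C^2$. The functions $z^j=y(t_j)-r_jb$ satisfy
$$z^{j+1}-z^j=\int_{t_j}^{t_{j+1}}F(y)\,dt+\Delta t\,u^jb,$$
and therefore
$$\|z^{j+1}-S_{u^j}(z^j)\|_\infty\le C\Delta t\big(\Delta t+h^2+\max_i|r_i|\big).$$
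On bounded sets, $S_u$ is $(1+C\Delta t)$-Lipschitz in the supremum norm. First take $u$ piecewise constant with values $u^j$, so that all $r_j$ vanish. Induction gives $\|y^j-z^j\|_\infty\le C(\Delta t+h^2)\le1$. Thus all discrete solutions are uniformly bounded, and the discrete Gronwall lemma gives (2.4) for general $u$.

Finally, the discrete analogue of $e$ satisfies $e_0\le C\rho$, and $e_{j+1}\le(1+C\Delta t)e_j+C\rho\Delta t$ as long as $e_j\le1$. After decreasing $\rho$, we obtain $\|y^j\|_\rho\le C$. ∎

We also need a classical covering bound [14].

**Lemma 2.2.** *For small $\varepsilon$, a bounded set of real functions in $\mathcal A_\rho$ can be covered by $\exp(CL^{d+1})$ sets of diameter at most $\varepsilon$ in $L^\infty(\mathbb T^d)$.*

*Proof.* By (2.3), the set lies within $\varepsilon/4$ of a ball of fixed $L^\infty$ radius in $X_\Lambda$, with $\Lambda\le CL$. That ball has an $\varepsilon/4$-net with at most $(C/\varepsilon)^{(2\Lambda+1)^d}$ elements. ∎

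## 3 The entropy of the reachable set

### 3.1 Brackets generated by one control

We regard $F$ as a vector field on $C^\infty(\mathbb T^d)$ and identify each function $\varphi$ with a constant vector field. The bracket is
$$\operatorname{ad}_YZ=[Y,Z]=DZ\,Y-DY\,Z .$$
For a word $w=(Y_1,\dots,Y_j)$ we put $\operatorname{ad}_w=\operatorname{ad}_{Y_1}\cdots\operatorname{ad}_{Y_j}$.

For the moment, treat $b$ as an indeterminate function and put $\beta=b^{p-1}$. Let $\mathcal M$ be the smallest unital real algebra of polynomials in $b$ and its derivatives such that
$$\beta\in\mathcal M,\qquad a\in\beta\mathcal M\ \Longrightarrow\ a^2|\nabla a|^2\in\mathcal M .$$
We write $\psi[b]$ for the evaluation of $\psi\in\mathcal M$ at a given function $b$.

**Lemma 3.1.** *Assume (H1). For each $\psi\in\mathcal M$ there is a polynomial $Q_\psi$ in two noncommuting variables such that*
$$Q_\psi(\operatorname{ad}_F,\operatorname{ad}_b)\,\varphi=\psi[b]\,\varphi\qquad\text{for all smooth functions } b,\varphi .$$

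*Proof.* The differential polynomials for which such a $Q_\psi$ exists form a unital algebra $\mathcal M'$. Call a vector field *generated* if it is a Lie polynomial in $F$ and $b$ with coefficients independent of $b$. If $Z$ is generated, then $\operatorname{ad}_Z$ is a polynomial in $\operatorname{ad}_F$ and $\operatorname{ad}_b$. If moreover $Z(y)=\psi y+\chi$, then $\operatorname{ad}_Z\varphi=-\psi\varphi$, so $\psi\in\mathcal M'$.

Translating $y$ by a constant preserves brackets and constant fields. We may therefore assume that $f(y)=\sum_jf_jy^j$ with $f_{p-1}=0$. Let $\psi\in\mathcal M'$ and $a=\psi\beta$. The constant field $\psi b$ is generated, and hence so is
$$Z_a=\operatorname{ad}_{\psi b}\operatorname{ad}_b^{\,p-2}F=\begin{cases}p!\,f_p\,ay,&p\ge3,\\ 2f_2\,ay+\sigma\Delta a,&p=2.\end{cases}$$
Taking $\psi=1$ shows that $\beta\in\mathcal M'$. Now let $a\in\beta\mathcal M'$, so that $a^2$ and $a^3$ also lie in $\beta\mathcal M'$. It remains to show that $a^2|\nabla a|^2\in\mathcal M'$.

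If $p\ge3$, write $Y_a(y)=ay$. A direct computation gives
$$[Y_a,[Y_{\tilde a},F]]=2\sigma(\nabla a\cdot\nabla\tilde a)\,y+a\tilde a\sum_j(j-1)^2f_jy^j .$$
Consequently the field
$$[Y_{a^2},[Y_{a^2},F]]-[Y_a,[Y_{a^3},F]]=2\sigma a^2|\nabla a|^2\,y$$
is generated, which proves the claim.

If $p=2$, then $[Z_a,Z_{\tilde a}]=2\sigma f_2(\tilde a\Delta a-a\Delta\tilde a)$. Hence the constant fields $W_j=a\Delta(a^j)-a^j\Delta a$ are generated for $j=2,3$. Since $a\in\mathcal M'$, so is
$$\chi=\tfrac12W_3-aW_2=a^2|\nabla a|^2 .$$
Then $[\chi,F]=2f_2\chi y+\sigma\Delta\chi$ is generated, and $\chi\in\mathcal M'$. ∎

The gradient term produced by a double commutator with $\Delta$ is familiar from bilinear control; see [9]. The next lemma shows that this term suffices to produce local coordinates. Its use of straight lines normal to level sets is suggested by the geometry of isoparametric functions and Laplacian algebras [16].

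**Lemma 3.2.** *Assume (H1) and (H2). There are $\psi_1,\dots,\psi_d\in\mathcal M$ and $x_0\in\mathbb T^d$ such that $b(x_0)\neq0$ and the vectors $\nabla\psi_i[b](x_0)$ are linearly independent.*

*Proof.* Put $\Gamma(\varphi,\chi)=\nabla\varphi\cdot\nabla\chi$. Let $\mathcal G$ be the smallest linear space of functions that contains $\beta=b^{p-1}$ and is closed under $\Gamma$.

*Step 1: the functions $\beta_j(x)=\partial_t^j|_{t=0}\,\beta(x+t\nabla\beta(x))$ belong to $\mathcal G$.* For small $|t|$, the method of characteristics gives a smooth solution of
$$\partial_tS+\tfrac12\Gamma(S,S)=0,\qquad S(0)=\beta,$$
and $\nabla S(t,x+t\nabla\beta(x))=\nabla\beta(x)$. By induction, all time derivatives of $S$ at $t=0$ lie in $\mathcal G$. Differentiation along the characteristics is the operator $\partial_t+\Gamma(S,\cdot)$. Therefore $\beta_j=(\partial_t+\Gamma(S,\cdot))^j\beta\,|_{t=0}\in\mathcal G$.

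*Step 2: the gradients of the elements of $\mathcal G$ span $\mathbb R^d$ at some point.* By (H2) and analyticity, $\xi\cdot\nabla\beta\not\equiv0$ for $\xi\ne0$. Nonzero analytic functions vanish only on null sets, so there is $x$ with $k\cdot\nabla\beta(x)\neq0$ for all $k\in\mathbb Z^d\setminus\{0\}$. The numbers $\omega_k=k\cdot\nabla\beta(x)$ are then pairwise distinct.

Let $\xi$ be orthogonal to $\nabla\varphi(x)$ for all $\varphi\in\mathcal G$. By Step 1, the analytic function $t\mapsto\xi\cdot\nabla_x[\beta(x+t\nabla\beta(x))]$ has zero Taylor series, so it vanishes on $\mathbb R$. Expanding $\beta$ in its Fourier series, we get $P_0(t)+tP_1(t)\equiv0$, where
$$P_0(t)=\sum_k\hat\beta_ke^{ik\cdot x}(k\cdot\xi)\,e^{i\omega_kt},\qquad P_1(t)=\sum_k\hat\beta_ke^{ik\cdot x}\big(k\cdot D^2\beta(x)\xi\big)\,e^{i\omega_kt}.$$
Both series converge absolutely. Their coefficients are recovered as the long-time averages of $P_0(t)e^{-i\omega_kt}$ and $P_1(t)e^{-i\omega_kt}$. Since $P_1=-P_0/t\to0$ as $t\to\infty$, all coefficients of $P_1$ vanish. Hence $P_0\equiv0$, and $\hat\beta_k\,(k\cdot\xi)=0$ for every $k$. This means that $\xi\cdot\nabla\beta\equiv0$, so $\xi=0$.

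*Step 3: passage to $\mathcal M$.* The analytic functions $\psi[b]$, $\psi\in\mathcal M$, form an integral domain $\mathcal M[b]$. Let $\mathcal K$ be its field of fractions. By the definition of $\mathcal M$, we have $\Gamma(a,a)\in\mathcal K$ for $a\in\beta\mathcal M[b]$. By polarization, $\Gamma(a,\tilde a)\in\mathcal K$ for $a,\tilde a\in\beta\mathcal M[b]$. Every element of $\mathcal K$ is a quotient of two such functions, so the quotient rule shows that $\mathcal K$ is closed under $\Gamma$. Thus $\mathcal G\subset\mathcal K$.

By Step 2 and analyticity, some $d$ elements of $\mathcal G$ have independent gradients on a dense open set. Write them as fractions, and choose $x_0$ in that set where $b$ and all denominators are nonzero. The gradients of the numerators and denominators then span $\mathbb R^d$ at $x_0$. ∎

**Proposition 3.3.** *Assume (H1) and (H2), and put $b_K=\Pi_{K^2}b$. For each large integer $K$ there is a space $E_K$ of real trigonometric polynomials, of dimension $K^d$, with the following property. Every $e\in E_K$ with $\|e\|=1$ can be written, as a constant vector field, in the form*
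$$e=\sum_wc_w\operatorname{ad}_wb_K,\qquad\sum_w|c_w|\le C^K,$$
*where $w$ ranges over words of length at most $CK$ in $F$ and $b_K$.*

*Proof.* Let $\psi=(\psi_1,\dots,\psi_d)$ be given by Lemma 3.2. Let $E_K$ consist of the functions $b_KP(\psi[b_K])$, where $P(s)=\sum_\gamma P_\gamma s^\gamma$ is a real polynomial of degree less than $K$ in each variable.

We have $b_K\to b$ in every $C^q$. By the inverse function theorem, there are a fixed ball $B$ around $x_0$ and a fixed cube $I\subset\mathbb R^d$ such that, for large $K$, $|b_K|\ge c$ on $B$ and $\psi[b_K](B)\supset I$. The Jacobians of $\psi[b_K]$ are uniformly bounded. The area formula and expansion in Legendre polynomials on $I$ give
$$\|b_KP(\psi[b_K])\|\ge c\|P\|_{L^2(I)}\ge C^{-K}\sum_\gamma|P_\gamma| .$$
In particular $\dim E_K=K^d$. By Lemma 3.1,
$$b_K\,\psi[b_K]^\gamma=\big(Q_{\psi_1}^{\gamma_1}\cdots Q_{\psi_d}^{\gamma_d}\big)(\operatorname{ad}_F,\operatorname{ad}_{b_K})\,b_K .$$
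The polynomials $Q_{\psi_i}$ do not depend on $K$. Hence this product has degree at most $CK$, and the absolute values of its coefficients sum to at most $C^K$. ∎

### 3.2 From brackets to bounded controls

Let $X$ be a Euclidean space of any finite dimension, let $z_*\in X$, and let $g_1,\dots,g_m\in X$ be unit vectors. Let $G$ be a real vector field that extends holomorphically to the complex unit ball around $z_*$, with $|G|\le A$ there. Consider
$$\dot z=G(z)+\sum_{i=1}^mv_i(t)g_i,\qquad z(0)=z_*,\qquad|v_i|\le1,\qquad0\le t\le\tau:=\frac1{20A}.\tag{3.1}$$
Put $G_0=G$ and $G_i=G+g_i/2$.

**Proposition 3.4.** *Let $\nu,D\ge1$ be integers, let $0<\delta\le1$, and suppose that $A\ge\max\{2,m,\nu,D\}$. Let $E\subset X$ be a subspace of dimension $D$. Assume that, for every point $z$ on a trajectory of (3.1) and every unit vector $e\in E$,*
$$|\langle e,(\operatorname{ad}_wg_i)(z)\rangle|\ge\delta$$
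*for some $i$ and some word $w$ of length at most $\nu$ in $G_0,\dots,G_m$. Then there is an affine map $a\mapsto v_a$ from the closed unit ball of $\mathbb R^{\lceil D/2\rceil}$ to the admissible controls such that*
$$|z(\tau;v_a)-z(\tau;v_{a'})|\ge(\delta A^{-\nu})^{C_0}|a-a'| ,$$
*where $C_0$ is an absolute constant.*

The proof is in Appendix A. We now transfer this estimate to the PDE. With a view to Section 6.2, we do so for any equation
$$\partial_ty=F(y)+\sum_{i=1}^mu_i(t)b_i,\qquad u_i(t)\in U,$$
with the following three properties.

- **(P1)** The $b_i$ are real analytic, the trajectories are uniformly bounded in some $\mathcal A_\rho$, and $y(T;u)\in L^2$ depends continuously on $u$ in the supremum norm.
- **(P2)** $F(y)=\sum_{j=0}^pF_j(y,\dots,y)$. Each $F_j$ is a real multilinear map that sends $(e^{ik_1\cdot x},\dots,e^{ik_j\cdot x})$ to a multiple of $e^{i(k_1+\dots+k_j)\cdot x}$, with a coefficient of at most polynomial growth.
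- **(P3)** Put $b_{i,K}=\Pi_{K^2}b_i$. For large $K$ there is a space $E_K$ of real trigonometric polynomials with $cK^d\le\dim E_K\le K^d$. Its unit vectors have the form $\sum c_{w,i}\operatorname{ad}_wb_{i,K}$, with $\sum|c_{w,i}|\le C^K$ and words of length at most $CK$ in $F,b_{1,K},\dots,b_{m,K}$.

By Propositions 2.1 and 3.3, assumptions (H1)–(H3) imply (P1)–(P3) with $m=1$. For $m>1$, "nondecreasing" is meant componentwise.

**Proposition 3.5.** *Assume (P1)–(P3). There is $C_1>0$ such that the following holds for all large $K$, with $\kappa=K^{-C_1K}$. There are an integer $D_K\ge cK^d$ and a continuous map $\Psi$ from the closed unit ball of $\mathbb R^{D_K}$ to $\mathcal R^\uparrow$ such that*
$$\|\Psi(a)-\Psi(a')\|\ge\kappa|a-a'|-\kappa^2 .\tag{3.2}$$

*Proof.* *Step 1: a Galerkin system in which the control is a state.* Let $\nu_0\le CK$ be an integer bounding the word lengths in (P3). Put $\nu=2\nu_0+1$ and $\Lambda=p(\nu+1)K^2$. On $X=X_\Lambda\times\mathbb R^m$, with the $L^2$ norm on the first factor, define
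$$G(y,u)=\Big(\Pi_\Lambda F(y)+\sum_iu_ib_{i,K},\ \mathbf 1\Big),\qquad g_i=(0,\mathbf e_i).$$
Here $\mathbf e_i$ are the coordinate vectors of $\mathbb R^m$ and $\mathbf 1$ is their sum.

By (P2), on a complex ball of fixed radius around the origin, $G$ is bounded by a power of $K$. We can therefore fix $A=K^C\ge\max\{2,m,\nu,K^d\}$ that bounds $G$ on the complex unit ball around every point of $\Pi_\Lambda\mathcal R\times U^m$. Let $\tau=1/(20A)$.

Apply the constant control $u_-\mathbf 1$ to the PDE on $[0,T-\tau]$, and put $z_*=(\Pi_\Lambda y(T-\tau),u_-\mathbf 1)$. Along a solution $z=(y^\Lambda,u)$ of (3.1) we have $0\le\dot u_i\le2$. For large $K$, the component $u$ therefore continues the constant control to an admissible nondecreasing control on $[0,T]$.

Let $y$ be the corresponding PDE solution. By (P1), (P2) and (2.3), the pair $(\Pi_\Lambda y(T-\tau+t),u(t))$ solves (3.1) up to a residual of norm $Ce^{-cK^2}$. The trajectory $z$ stays within $1/10$ of $z_*$, and Cauchy's estimate gives $|DG|\le2A$ within distance $1/2$ of $z_*$. Since $2A\tau=1/10$, Gronwall's lemma yields
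$$\|y(T-\tau+t)-y^\Lambda(t)\|\le Ce^{-cK^2},\qquad0\le t\le\tau .\tag{3.3}$$
By (2.3) again, every point $z$ on a trajectory of (3.1) lies within $Ce^{-cK^2}$ of a point $z^\circ=(y^\circ,u^\circ)\in X_{K^2}\times U^m$.

*Step 2: brackets at $z^\circ$.* Let $\hat G_0,\dots,\hat G_m$ be the fields $G_0,\dots,G_m$ with the projection $\Pi_\Lambda$ omitted. Let $e\in E_K$ be a unit vector, and put $F^\circ=F+\sum_iu_i^\circ b_{i,K}$. Substituting $F=F^\circ-\sum_iu_i^\circ b_{i,K}$ in (P3), we express $e$ by words in $F^\circ$ and the $b_{i,K}$. The absolute values of the coefficients still sum to at most $C^K$.

Brackets of fields with zero $u$-component are computed with $u$ frozen. Moreover,
$$\Big(F+\sum_iu_ib_{i,K},\,0\Big)=\hat G_0-\sum_ig_i,\qquad(b_{i,K},0)=-\operatorname{ad}_{\hat G_0}g_i,\qquad g_i=2(\hat G_i-\hat G_0).$$
Expanding with these identities gives
$$(e,0)=\sum_{w,i}c'_{w,i}\,(\operatorname{ad}_wg_i)(z^\circ),\qquad\sum|c'_{w,i}|\le C^K,\tag{3.4}$$
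with words of length at most $\nu$ in $\hat G_0,\dots,\hat G_m$.

Each bracket in (3.4) is a signed sum of nested derivatives of at most $\nu+1$ fields, all evaluated at $z^\circ$. By (P2), the trigonometric degree of $D^j\hat G_i(z^\circ)[z_1,\dots,z_j]$ is at most $pK^2$ plus the sum of the degrees of $z_1,\dots,z_j$. Every intermediate expression thus has degree at most $\Lambda$, and inserting $\Pi_\Lambda$ changes nothing. Hence $E_K\subset X_\Lambda$, and (3.4) holds with $G_i$ in place of $\hat G_i$. Taking the scalar product with $(e,0)$, we find $w$ and $i$ such that
$$|\langle(e,0),(\operatorname{ad}_wg_i)(z^\circ)\rangle|\ge C^{-K}.$$

*Step 3: brackets at $z$.* Apply Cauchy's estimate on concentric balls whose radii decrease by $1/(2\nu)$. It gives $|\operatorname{ad}_wg_i|\le(8\nu A)^\nu$ on the complex ball of radius $1/2$ around $z_*$. On the ball of radius $1/4$, these brackets therefore have Lipschitz constant at most $4(8\nu A)^\nu\le K^{CK}$. Since $|z-z^\circ|\le Ce^{-cK^2}$, the hypothesis of Proposition 3.4 holds for large $K$, with $E=E_K\times\{0\}$ and $\delta=\frac12C^{-K}$.

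*Step 4: conclusion.* Proposition 3.4 gives an affine family $v_a$ with separation constant at least $\kappa=K^{-C_1K}$, for a suitable $C_1$. The $u$-component of $z(\tau;v_a)$ is affine in $a$, so it is constant on a subspace of codimension at most $m$. Restrict $a$ to the unit ball of this subspace, and let $\Psi(a)$ be the final state of the PDE. Then (3.2) follows from (3.3), because $Ce^{-cK^2}\le\kappa^2/2$ for large $K$. ∎

### 3.3 The entropy estimate

**Theorem 3.6.** *Assume (H1)–(H3), or more generally (P1)–(P3). For small $\varepsilon$ and $L=\log(1/\varepsilon)$,*
$$c\,\frac{L^{d+1}}{(\log L)^d}\le H_\varepsilon(\mathcal R^\uparrow)\le H_\varepsilon(\mathcal R)\le CL^{d+1}.$$

*Proof.* The upper bound follows from Lemma 2.2. For the lower bound, let $K$ be the largest integer for which $\kappa=K^{-C_1K}$ satisfies $\kappa^2>2\varepsilon$. Then
$$K\ge cL/\log L,\qquad\log\frac1{2\kappa}\ge cL .\tag{3.5}$$
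The unit ball of $\mathbb R^{D_K}$ contains at least $(2\kappa)^{-D_K}$ points at mutual distances at least $2\kappa$. By (3.2), their images are at mutual distances at least $\kappa^2>2\varepsilon$. Thus $H_\varepsilon(\mathcal R^\uparrow)\ge cK^dL$. ∎

**Remark 3.7.** Neither the nonlinearity nor the condition on $\nabla b$ can be omitted. If $f$ is affine and the data are trigonometric polynomials, then $\mathcal R$ lies in a finite-dimensional space and its entropy is $O(L)$. If $b$ and $y_0$ do not depend on $x_d$, the entropy is $O(L^d)$.

## 4 Reduced order models

We compare three measures of the size of a reduced model with accuracy $\varepsilon$.

- $D_{\rm ten}(\varepsilon)$ is the least dimension of a space $V_1\otimes\cdots\otimes V_d$, with $V_i\subset L^2(\mathbb T)$, that approximates every element of $\mathcal R$ within $\varepsilon$. This is the format of HO-POD.
- $D_{\rm lin}(\varepsilon)$ is the same minimum over all subspaces of $L^2(\mathbb T^d)$. This is the format of POD.
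- $D_{\rm nl}(\varepsilon)$ is the least $D$ for which there are a continuous encoder $\mathcal E:\mathcal R\to\mathbb R^D$ and an arbitrary decoder $\mathcal D$ with $\|y-\mathcal D(\mathcal E(y))\|\le\varepsilon$ on $\mathcal R$. This is the setting of manifold widths [8], from which we take the use of the Borsuk–Ulam theorem.

In [13], individual nodes are also compressed with their own low-rank factors. For a splitting $x=(x',x'')$ of the variables, the *$\varepsilon$-rank* of $y$ is the least $k$ such that $y$ lies within $\varepsilon$ of a sum of $k$ products $\varphi(x')\chi(x'')$.

**Theorem 4.1.** *Assume (H1)–(H3), or more generally (P1)–(P3). For small $\varepsilon$,*
$$c\Big(\frac L{\log L}\Big)^d\le D_{\rm nl}(\varepsilon)\le D_{\rm lin}(\varepsilon)\le D_{\rm ten}(\varepsilon)\le CL^d .\tag{4.1}$$
*If $x'$ consists of $s$ variables, with $1\le s\le d/2$, then the largest $\varepsilon$-rank of a state in $\mathcal R$ lies between $cL^s/(\log L)^d$ and $CL^s$. Both statements remain true with $\mathcal R^\uparrow$ in place of $\mathcal R$.*

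*Proof.* The upper bounds follow from (2.3), because $X_\Lambda$ is a tensor product of $d$ spaces of dimension $2\Lambda+1$. The two middle inequalities in (4.1) are immediate.

Choose $K$ as in (3.5), and suppose that an encoder uses fewer than $D_K$ coordinates. By the Borsuk–Ulam theorem, there is a unit vector $a$ with $\mathcal E(\Psi(a))=\mathcal E(\Psi(-a))$. These two states are at distance at least $2\kappa-\kappa^2>2\varepsilon$, so no decoder approximates both. This proves (4.1).

Now suppose that every state in $\mathcal R^\uparrow$ has $\varepsilon$-rank at most $k$. The projection $\Pi_\Lambda$ does not increase the rank. For a suitable $\Lambda\le CL$, each state therefore lies within $2\varepsilon$ of an element of $X_\Lambda$ of rank at most $k$.

In orthonormal bases, this element is a matrix of size $(2\Lambda+1)^s\times(2\Lambda+1)^{d-s}$ with bounded Frobenius norm. Write it as $VW^\top$, where both factors have $k$ columns, $\|V\|_{\rm op}\le1$ and $\|W\|_F\le C$. The factors have at most $CkL^{d-s}$ entries in total. Taking $c\varepsilon$-nets for them in these norms gives
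$$H_{3\varepsilon}(\mathcal R^\uparrow)\le CkL^{d-s+1}.$$
Theorem 3.6 now yields the lower bound on $k$. ∎

Requiring a tensor product therefore increases the number of reduced coordinates by at most a factor $C(\log L)^d$. In exchange, the basis is much cheaper to store. On a grid with $n^d$ points, the tensor factors take $O(nL)$ numbers. An unstructured basis of $D_{\rm lin}(\varepsilon)$ full vectors takes at least $c\,n^d(L/\log L)^d$.

## 5 Pruning techniques

Fix $\alpha\in(0,1]$. In this section the constants may also depend on $\alpha$. They do not depend on $N$, $n$, $M$ or the choice of retained nodes.

### 5.1 Geometric pruning

**Theorem 5.1.** *Assume (H1)–(H3). If $N$ is large, $n\ge N^\alpha$ and $M\ge2$, then*
$$\exp\Big(c\,\frac{(\log N)^{d+1}}{(\log\log N)^d}\Big)\le|\mathcal T|\le\exp\big(C(\log N)^{d+1}\big).\tag{5.1}$$
*For the upper bound it suffices that $N$ and $n$ exceed fixed constants.*

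*Proof.* Every retained node is a state of (2.2) for some control sequence. By Proposition 2.1, all nodes lie in a fixed ball of $\mathcal A_\rho$. Two nodes of the same level are more than $\Delta t^2$ apart in $\|\cdot\|_h$, and hence also in $L^\infty$. Applying Lemma 2.2 to each level proves the upper bound.

For the lower bound we show that the last level is a net of $\mathcal R^\uparrow$. On the states of (2.2), the maps $S_u$ are $(1+C\Delta t)$-Lipschitz in $\|\cdot\|_h$. Follow any sequence $u^j\in U_M$ through the pruned graph, and call the visited nodes $\zeta^j$. Then
$$\|\zeta^{j+1}-y^{j+1}\|_h\le(1+C\Delta t)\|\zeta^j-y^j\|_h+\Delta t^2 ,$$
so that
$$\max_j\|\zeta^j-y^j\|_h\le C\Delta t .\tag{5.2}$$

Given $u\in\mathcal U$, we use a form of sum-up rounding [19]. With $r_j$ as in (2.4), choose $u^j=u_+$ if $r_j\ge0$, and $u^j=u_-$ otherwise. By induction, $|r_j|\le(u_+-u_-)\Delta t$. Hence (2.4) and (5.2) give $\|\zeta^N-y(T;u)\|_h\le C(\Delta t+h^2)$.

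This difference is bounded in $C^1$. Comparing it with its piecewise constant interpolant, we obtain
$$\|\zeta^N-y(T;u)\|\le C(\Delta t+h)\le CN^{-\alpha}.$$
Thus $\log|\mathcal T^N|\ge H_{CN^{-\alpha}}(\mathcal R^\uparrow)$, and Theorem 3.6 applies. ∎

For costs that are Lipschitz in the state on bounded sets, (5.2) also shows that pruning changes the value at the root by $O(\Delta t)$, as in [20].

### 5.2 Monotone control

For nondecreasing controls, each node also records the last control used, which is $u_-$ at the root. Its children use controls that are at least as large. Two nodes may be merged only if they record the same control. Let $\mathcal T_\uparrow$ be the resulting geometrically pruned tree.

**Theorem 5.2.** *Assume (H1)–(H3). If $N$ is large, $n\ge N^\alpha$ and $N^\alpha\le M\le N^{1/\alpha}$, then $|\mathcal T_\uparrow|$ satisfies (5.1).*

*Proof.* The upper bound acquires a factor $M$, which is absorbed in the constant. Estimate (5.2) holds for every nondecreasing sequence in $U_M$.

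Given a nondecreasing $u\in\mathcal U$, let $u^j$ be the largest element of $U_M$ not exceeding the mean of $u$ on $[t_j,t_{j+1}]$. This sequence is nondecreasing, and $|r_j|\le C/M$. As before, the last level is a $CN^{-\alpha}$-net of $\mathcal R^\uparrow$. ∎

In this range, pruning improves substantially on the count $\binom{M+N}N\ge2^{\min(M,N)}$ of [13]. However, the exponent $d+1$ is the same as without the monotonicity constraint.

### 5.3 Other pruning rules

The lower bound applies to any construction that is accurate for all terminal targets at once.

**Corollary 5.3.** *Assume (H1)–(H3), or more generally (P1)–(P3). Let $\varepsilon$ be small, and let $\mathcal Z\subset L^2(\mathbb T^d)$ be a finite set such that*
$$\min_{\zeta\in\mathcal Z}\|\zeta-\bar y\|^2\le\inf_u\|y(T;u)-\bar y\|^2+\varepsilon\qquad\text{for every }\bar y\in L^2(\mathbb T^d).$$
*Then $\log|\mathcal Z|\ge cL^{d+1}/(\log L)^d$.*

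*Proof.* Taking $\bar y\in\mathcal R^\uparrow$ shows that $\mathcal Z$ is a $\sqrt\varepsilon$-net of $\mathcal R^\uparrow$. Apply Theorem 3.6. ∎

The set $\mathcal Z$ may be the last level of a tree built with any time integrator, reduced model or merging rule. Geometric pruning thus has the optimal exponent among constructions that do not use the target. The corollary does not restrict rules that use the cost, such as the statistical pruning of [13].

## 6 Examples

### 6.1 Example 1: Allen–Cahn equation

The second test in [13] is
$$\partial_ty=0.1\,\Delta y+y-y^3+u(t)\,y_0,\qquad y_0=2+\cos(2\pi x_1)\cos(2\pi x_2),$$
on $[-1,1]^2$ with Neumann conditions, $T=1$ and $U=[-2,0]$. The $1$-periodic solution is even about the lines $x_i=\pm1$, so it solves the Neumann problem. After rescaling $x$, assumptions (H1)–(H3) hold with $d=2$.

For the scheme (2.2) with $n\ge N^\alpha$, the pruned tree therefore has $\exp((\log N)^{3+o(1)})$ nodes. The best linear reduced space has dimension $L^{2+o(1)}$, and the largest matrix $\varepsilon$-rank of a reachable state is $L^{1+o(1)}$.

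This growth is caused by the cubic term. Without it, all discrete states lie in a bounded subset of the plane spanned by $1$ and $y_0$. Each level then has $O(\Delta t^{-4})$ nodes, and the tree has $O(N^5)$.

### 6.2 Example 2: 2D Navier–Stokes equations

On $\mathbb T^2$, consider the vorticity equation
$$\partial_ty=\sigma\Delta y-(\nabla^\perp\Delta^{-1}y)\cdot\nabla y+u_1\cos x_1+u_2\sin x_1+u_3\cos(x_1+x_2)+u_4\sin(x_1+x_2),\tag{6.1}$$
where $u_i(t)\in U$ and $\Delta^{-1}$ vanishes on constants. The initial vorticity is real analytic with zero mean.

**Proposition 6.1.** *For all $\sigma,T>0$, equation (6.1) satisfies (P1)–(P3). Hence Theorems 3.6 and 4.1 and Corollary 5.3 hold for it with $d=2$.*

*Proof.* Property (P2) holds with $p=2$. By the classical two-dimensional theory, the solutions are bounded in $H^2$ uniformly in $u$ and depend continuously on $u$.

The quadratic term is bounded from $H^2\times H^2$ to $H^1$ and commutes with complex translations. The heat semigroup maps $H^1$ to $H^2$ with norm at most $Ct^{-1/2}$ for $t\le T$. We can therefore solve (6.1) locally in the norm $\sup_{|\eta|_\infty\le\rho}\|y(\cdot+i\eta)\|_{H^2}$. The quantity $e(t)=\sup_{|\eta|_\infty\le\rho}\|y(t,\cdot+i\eta)-y(t)\|_{H^2}$ satisfies
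$$e(t)\le C\rho+C\int_0^t(t-s)^{-1/2}e(s)\,ds$$
as long as $e\le1$. The singular Gronwall lemma [12, Lemma 7.1.1] gives $e\le C\rho$. For small $\rho$ this bound holds on all of $[0,T]$, and (P1) follows from $H^2\subset L^\infty$.

For (P3), complexify and write $e_k=e^{ik\cdot x}$. As in [1, 11],
$$\operatorname{ad}_{[e_l,F]}e_k=\pm(k_1l_2-k_2l_1)\big(|k|^{-2}-|l|^{-2}\big)e_{k+l}.$$
For $k=(1,1)$ and $l=(1,0)$, the coefficient has modulus $1/2$. For $k_1>k_2\ge1$ and $l\in\{(1,0),(1,1)\}$, its modulus is at least $3/10$.

Thus every $e_k$ with $K\ge k_1>k_2\ge1$ is obtained from $e_{(1,1)}$ by fewer than $K$ applications of two fixed operators, up to a factor of modulus at least $(3/10)^K$. Both operators are polynomials in $\operatorname{ad}_F$ and the $\operatorname{ad}_{b_i}$. Taking real and imaginary parts gives (P3) with $\dim E_K=K(K-1)$. ∎

## 7 Conclusions

For semilinear heat equations satisfying (H1)–(H3), we have determined the exponents that govern both stages of the multilinear HJB-POD method. On polynomially refined grids, the pruned tree has $\exp((\log N)^{d+1+o(1)})$ nodes. A reduced model that is accurate for all controls needs $(\log1/\varepsilon)^{d+o(1)}$ coordinates, and tensor product spaces achieve this.

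It remains open whether the factors $(\log L)^d$ in the lower bounds can be removed. We have not treated multiplicative controls or nonanalytic profiles. Corollary 5.3 shows that, already for terminal tracking problems in this class, a tree of size polynomial in $1/\varepsilon$ must use the cost in its construction.

## Appendix A Proof of Proposition 3.4

All constants in this appendix are absolute. We use the following case of the two-constants theorem [18, Section 4.3]. There is $\theta\in(0,1)$ such that, if $\phi$ is holomorphic for $|\lambda|<2$, with $|\phi|\le2$ there and $|\phi|\le\mu$ on $[0,1]$, then
$$|\phi(\lambda)|\le2\mu^\theta\qquad\text{for }|\lambda|\le1 .\tag{A.1}$$

The controlled fields in (3.1) are bounded by $2A$. On the complex ball of radius $1/2$ around $z_*$, Cauchy's estimates give $|DG|\le2A$ and $|D^2G|\le16A$. Consider any concatenation of flows of these fields from $z_*$, with real or complex times of total modulus at most $2\tau$. It stays within $1/5$ of $z_*$. The differential of any portion of it, and the inverse of that differential, have norm at most $e^{1/5}\le2$.

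*Step 1: detecting one direction.* Put
$$r=\frac{\tau}{2\nu D},\qquad\eta=\Big(\frac\delta2\Big(\frac r2\Big)^\nu\Big)^{1/\theta}.$$
Since $r\ge1/(40A^3)$, we have $(\delta A^{-\nu})^C\le\eta\le1$.

Let $z$ be reached at a time at most $\tau/2$, and let $e\in E$ be a unit vector. Choose $i$ and $w=(Y_1,\dots,Y_j)$, $j\le\nu$, as in the hypothesis. Let $\Phi_s$ be the map that follows $Y_1$ for time $s_1$, then $Y_2$ for time $s_2$, and so on. Define
$$\chi(s)=\langle e,D\Phi_s(z)^{-1}g_i\rangle,\qquad\mu=\max_{s\in[0,r]^j}|\chi(s)| .$$
We claim that $\mu\ge\eta$. This is clear if $j=0$, so let $j\ge1$.

Differentiating a pullback along a flow gives the bracket. Therefore
$$\partial_{s_1}\cdots\partial_{s_j}\chi(0)=\langle e,(\operatorname{ad}_wg_i)(z)\rangle .$$
For $s\in[0,r]^j$, the function $\lambda\mapsto\chi(\lambda s)$ extends holomorphically and satisfies the assumptions of (A.1). By Cauchy's inequality, the homogeneous Taylor part $\chi_j$ of degree $j$ satisfies $|\chi_j(s)|\le2\mu^\theta$. The polarization identity
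$$r^j\,\partial_{s_1}\cdots\partial_{s_j}\chi(0)=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\chi_j(r\mathbf 1_I)$$
then gives $r^j\delta\le2^{j+1}\mu^\theta$, which proves the claim.

For $s\in[0,r]^j$, the map $\Phi_s$ is realized by a control with $|v_i|\le1/2$ in time at most $\tau/(2D)$.

*Step 2: collecting $D$ directions.* We construct a control $v$, times $0=t_0\le t_1\le\dots\le t_D\le\tau/2$ and indices $i_1,\dots,i_D$. Let $J(t)$ be the differential at $z_*$ of the flow of $v$, and put
$$q_l=J(t_l)^{-1}g_{i_l}.$$
The vector $q_l$ is unaffected by the values of $v$ after time $t_l$.

Suppose that the construction has reached $t_l$, with $l<D$. Choose a unit vector $e\in E$ orthogonal to $J(t_l)q_1,\dots,J(t_l)q_l$. Apply Step 1 at $z(t_l)$, and extend $v$ by a control attaining the maximum $\mu$. This defines $t_{l+1}$ and $i_{l+1}$. Since $J(t_{l+1})=D\Phi_s(z(t_l))J(t_l)$, we obtain
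$$|\langle e,J(t_l)q_{l+1}\rangle|\ge\eta .$$
Hence $q_{l+1}$ is at distance at least $\eta/2$ from the span of $q_1,\dots,q_l$. After $t_D$ we set $v=0$.

Let $Q:\mathbb R^D\to X$ have columns $q_1,\dots,q_D$ and singular values $\lambda_1\ge\dots\ge\lambda_D$. Gram–Schmidt orthogonalization gives $\prod_l\lambda_l\ge(\eta/2)^D$, and $\lambda_1\le2\sqrt D$. Put $D'=\lceil D/2\rceil$. At least $D/2$ of the singular values are at most $\lambda_{D'}$, so
$$\Big(\frac{\eta}{4\sqrt D}\Big)^D\le\prod_l\frac{\lambda_l}{2\sqrt D}\le\Big(\frac{\lambda_{D'}}{2\sqrt D}\Big)^{D/2}.$$
Thus $\lambda_{D'}\ge\lambda_*:=\eta^2/(8\sqrt D)$. Consequently $|Qa|\ge\lambda_*|a|$ on a subspace $W\subset\mathbb R^D$ of dimension $D'$.

*Step 3: needle variations.* For $0<\omega\le\tau/2$ and $a\in\mathbb R^D$ with $|a|\le1$, put
$$v_a=v+\frac1{2D}\sum_{l=1}^Da_l\,\mathbf 1_{[t_l,t_l+\omega]}\,\mathbf e_{i_l}.$$
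These controls are admissible, even if the intervals overlap, and $\|v_a-v\|_{L^1}\le\omega/2$. By Gronwall's lemma, the trajectories of $v_a$ and $v$ differ by at most $\omega$. Their flow differentials $J_a(t)$ and $J(t)$ differ by at most $C\omega$, and so do the inverses. Moreover, $J(t)^{-1}$ varies by at most $CA\omega$ on $[t_l,t_l+\omega]$. Hence, uniformly for $|a|\le1$,
$$\frac{\partial z(\tau;v_a)}{\partial a_l}=\frac1{2D}\int_{t_l}^{t_l+\omega}J_a(\tau)J_a(t)^{-1}g_{i_l}\,dt=\frac\omega{2D}\big(J(\tau)q_l+O(A\omega)\big).$$
Integrating along the segment between two points $a,a'$ of the unit ball of $W$, we get
$$|z(\tau;v_a)-z(\tau;v_{a'})|\ge\frac\omega{2D}\Big(\frac{\lambda_*}2-C\sqrt D\,A\omega\Big)|a-a'| .$$
Choose $\omega=c\lambda_*/(A\sqrt D)$, with $c$ so small that $\omega\le\tau/2$ and the term in parentheses is at least $\lambda_*/4$. The separation constant is then at least $c\,\eta^4A^{-1}D^{-5/2}$. Since $D\le A$ and $A\ge2$, this is at least $(\delta A^{-\nu})^{C_0}$ for an absolute $C_0$. ∎
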